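# THE PRICE OF THE BEST LINEAR COMBINATION OF k-NN ESTIMATORS WITH VARYING k

Claude

*Autonomous unpublished manuscript*

We consider regression on a separable metric space with bounded responses and residual variance at least $1/n$, assuming nothing about the design or about smoothness. For fixed $\gamma<1$, we construct from $n$ observations an estimator whose integrated risk exceeds that of the best real linear combination of all the k-nearest neighbor estimators on $[\gamma n]$ observations by at most a multiple of $n^{-1/2}(\log n)^{1/2}/\log\log n$. This order, with both logarithmic factors, is optimal already in $\mathbb R^4$. For $\gamma=1$ the comparison holds with leading constant $1+o(1)$ and a higher power of $\log n$. The upper bound for $\gamma<1$ extends to the estimation of bounded densities, for combinations with polynomially bounded coefficients.

*MSC 2020 subject classifications.* Primary 62G08; secondary 62C20, 62G07, 62G30.

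*Key words and phrases.* Nearest neighbor, optimal weights, linear aggregation, oracle inequality, induced order statistics, Bernstein polynomials.

**1. Introduction.** A sample of size $n$ provides $n$ different k-nearest neighbor (k-NN) estimators, and selecting one of them need not be the best use of the collection. Bhattacharya and Mack (1987) showed that, at a point of second-order smoothness on the line, a linear combination over $k$ can have smaller asymptotic mean squared error than the optimal single $k$. Their gain increases with the range of $k$, but their theory stops short of $k$ comparable with $n$. This leads to the question of how closely the best combination of *all* the k-NN estimators can be imitated from the data.

Two lines of work bear on the question. The first derives good coefficients from an expansion of the bias. Linear combinations over $k$ are the same as rank-weighted estimators, whose consistency was studied by Stone (1977). Samworth (2012) found the asymptotically optimal nonnegative weights for classification and showed that signed weights improve the rate of convergence. Okuno and Shimodaira (2020) and Demirkaya et al. (2024) obtained such improvements by extrapolation. These optimality and rate results require smoothness of both the design density and the regression.

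The second line compares a data-driven rule with the best member of a family, without smoothness assumptions. For the selection of a single $k$, see Li (1987), Györfi et al. (2002, Chapters 7 and 8) and Azadkia (2019). Devroye, Györfi and Lugosi (1996, Chapter 26) select a limited number of weights by data splitting. For linear combinations of $M$ arbitrary functions, the optimal excess risk is of order $M/n$ [Nemirovski (2000), Tsybakov (2003)]. In our problem $M$ is of order $n$, so this theory does not even give an excess risk tending to zero.

In this paper we determine the price of not knowing the optimal coefficients, under integrated rather than pointwise squared error. Put

$$\psi_n=\frac{(\log n)^{1/2}}{n^{1/2}\log\log n}.$$

For bounded responses with residual variance at least $1/n$, the theorems of Section 2 show that

(i) for fixed $\gamma<1$, an explicit estimator comes within $O(\psi_n)$ of the best real linear combination based on $[\gamma n]$ observations, uniformly over distributions and separable metric spaces;

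(ii) no estimator improves on this order, even in $\mathbb R^4$ and even if the optimal risk is first multiplied by an arbitrary constant; and

(iii) the best combination based on all $n$ observations can be matched up to a factor $1+o(1)$ and a remainder of order $n^{-1/2}(\log n)^{11}$.

An analogue of (i) holds for bounded densities. The estimators are constructed in Section 3, and consequences for efficiency are drawn in Section 4.

The proofs occupy Sections 5–7. The rank of a neighbor at a given distance fluctuates by about $n^{1/2}$, which suggests that only about $n^{1/2}$ features of a weight vector matter. In fact, a stretch of $(n\log n)^{1/2}$ ranks can carry about $\log n/\log\log n$ features that survive these fluctuations. We construct such features for the lower bound, and a determinant inequality shows that the resulting total cannot be exceeded.

**2. The main results.** Let $(X,Z),(X_1,Z_1),(X_2,Z_2),\dots$ be independent and identically distributed, with $X$ in a separable metric space. Write $\mu(x)=E(Z|X=x)$ and $\sigma^2(x)=\mathrm{Var}(Z|X=x)$. Let $Z_{m1}(x),\dots,Z_{mm}(x)$ be the first $m$ responses, arranged by increasing distance of $X_i$ from $x$. Ties are broken by independent uniform marks attached to the observations. The k-NN estimators and their linear combinations are

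$$\mu_{mk}(x)=k^{-1}\sum_{j=1}^kZ_{mj}(x),\qquad \sum_{k=1}^mc_k\mu_{mk}(x)=\sum_{j=1}^mw_jZ_{mj}(x),\tag{1}$$

where $w_j=\sum_{k\ge j}c_k/k$. The map $c\mapsto w$ is a bijection of $\mathbb R^m$. The risk of an estimator $\tilde\mu$ is $R(\tilde\mu)=E\{\tilde\mu(X)-\mu(X)\}^2$. We write $R_m(w)$ for the risk of the combination in (1), and

$$R_m^*=\inf_{w\in\mathbb R^m}R_m(w).$$

No restriction is placed on the signs, the sum, the size or the support of the weights.

For the regression problem with sample size $n$ we use two assumptions:

1. $|Z|\le1$.
2. $\sigma^2(x)\ge1/n$ for all $x$.

The space and the distribution may change with $n$. Throughout, $c$ and $C$ denote positive absolute constants whose values may vary, $[\cdot]$ is the integer part and $\|\cdot\|$ is the Euclidean norm. The estimators $\hat\mu_{n,\nu}$ and $\hat f_{n,\nu}$ are defined in Section 3. They use $n$ observations, of which $\nu$ serve to fit the weights.

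THEOREM R.1. *Under Assumptions 1 and 2, for $n^{1/2}\le\nu\le n/4$,*

$$R(\hat\mu_{n,\nu})\le R^*_{n-2\nu}+C(n/\nu)^{3/2}\psi_n.$$

THEOREM R.2. *For $0<\gamma\le1$ and $n\ge n_0(\gamma)$, there is a finite family of distributions on $\mathbb R^4\times\{-1,1\}$, with a common law of $X$ and with $\sigma^2(x)\ge3/4$, such that*

(i) *every member satisfies $R^*_{[\gamma n]}\le C\psi_n/(\log n)^2$;*

(ii) *every estimator $\tilde\mu$ based on $n$ observations has $R(\tilde\mu)\ge c\gamma^{1/2}\psi_n$ for some member.*

THEOREM R.3. *Under Assumptions 1 and 2, for $n\ge C$ and $\nu=\lceil n/(\log n)^7\rceil$,*

$$R(\hat\mu_{n,\nu})\le\{1+C(\log n)^{-1/2}\}R_n^*+Cn^{-1/2}(\log n)^{11}.$$

For the density problem, let $X$ have density $f$ on $\mathbb R^d$. Let $V_{mk}(x)$ be the volume of the smallest closed ball centered at $x$ that contains $k$ of $X_1,\dots,X_m$, and put $f_{mk}(x)=(k-1)/\{mV_{mk}(x)\}$.

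THEOREM D.1. *If $f$ is bounded, $n^{1/2}\le\nu\le n/4$ and $m=n-2\nu$, then*

$$E\int(\hat f_{n,\nu}-f)^2\le\inf_{\sum c_k^2\le n^2}E\int\Big(\sum_{k=3}^mc_kf_{mk}-f\Big)^2+C_d\|f\|_\infty(n/\nu)^{3/2}\psi_n,$$

*where $C_d$ depends only on $d$.*

REMARK 2.1. Theorems R.1 and R.2 match when $\nu$ is a fixed fraction of $n$, however small. For the comparison with $R_n^*$ itself, a power of $\log n$ separates Theorems R.2 and R.3. We do not claim a lower bound in the density problem.

**3. Least squares over random subsequences of the neighbors.** Put $N=n-\nu$ and $m=N-\nu$. Let $J$ be a uniformly chosen subset of $\{1,\dots,N\}$ of size $m$. Let $P_J$ be the $m\times N$ matrix that extracts, in order, the coordinates indexed by $J$. For an $N\times N$ matrix $A$, define

$$\bar P=E_JP_J,\qquad\Sigma(A)=E_J(P_JAP_J^T).$$

Both are computable in polynomial time from hypergeometric probabilities. Note that $\Sigma(I)=I$.

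In the regression problem let $v(x)=(Z_{N1}(x),\dots,Z_{NN}(x))^T$. A random set of ranks corresponds to a random set of observations, so $P_Jv(x)$ is distributed as $(Z_{m1}(x),\dots,Z_{mm}(x))^T$. We regress the last $\nu$ responses on $P_Jv(X_i)$, averaging the squared error over $J$, and predict from $\bar Pv(x)$. Precisely,

$$\begin{aligned}A(x)&=v(x)v(x)^T+\sum_{i=N+1}^nv(X_i)v(X_i)^T+N^{-2}I,\\ h(x)&=v(x)^T\bar P^T\Sigma(A(x))^{-1}\bar Pv(x),\\ \hat\mu_{n,\nu}(x)&=\{1-h(x)\}\,v(x)^T\bar P^T\Sigma(A(x))^{-1}\sum_{i=N+1}^nZ_i\bar Pv(X_i).\end{aligned}\tag{2a}$$

At each $x$ this is a linear combination of the $\mu_{Nk}(x)$ with data-dependent coefficients.

In the density problem let $v(x)=(0,0,1/V_{N3}(x),\dots,1/V_{NN}(x))^T$, and put

$$\begin{aligned}A_0&=\int v(x)v(x)^T\,dx,\qquad A=A_0+N^{-5}(\operatorname{tr}A_0)I,\\ \hat f_{n,\nu}(x)&=v(x)^T\bar P^T\Sigma(A)^{-1}\,\nu^{-1}\sum_{i=N+1}^n\bar Pv(X_i).\end{aligned}\tag{2b}$$

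Each estimator fits $m$ coefficients. Its effective number of parameters is much smaller, by the following deterministic inequality.

PROPOSITION 1. *Let $N\ge12$, $N^{1/2}\le\nu\le N/2$ and $m=N-\nu$. If $A$ is positive definite with condition number at most $N^6$, then*

$$\operatorname{tr}\{\Sigma(A)^{-1}\bar PA\bar P^T\}\le T:=\frac{CN(\log N)^{1/2}}{\nu^{1/2}\log\log N}.\tag{3}$$

REMARK 3.1. Several ingredients are borrowed. The factor $1-h(x)$ and its leave-one-out analysis are due to Forster and Warmuth (2002); see also Mourtada, Vaškevičius and Zhivotovskiy (2021). Formula (2b) is a penalized version of the linear aggregate of Rigollet and Tsybakov (2007). Subsample averages of nearest neighbor rules were studied by Hall and Samworth (2005) and Biau, Cérou and Guyader (2010). Random perturbation of the regressors was interpreted as a penalty by Bishop (1995). A related damping of high degrees in the Bernstein basis appears in the work of Vinayak et al. (2019) on binomial mixtures.

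**4. Applications.** We first record a representation that is also used in the proofs. For fixed $x$, apply the probability integral transform to the distances from $x$, using the marks to randomize at atoms. This gives independent uniform variables $U_i$ that order the sample as the distances do. Given the $U_i$, the responses are independent, and the law of $Z_i$ depends only on $U_i$ and $x$. We call $\phi_x(u)=E(Z_i|U_i=u)$ the *profile* at $x$. If $U_{m1}<\dots<U_{mm}$ are uniform order statistics independent of $X$, then under Assumption 1,

$$\|w\|^2\inf_x\sigma^2(x)\le R_m(w)\le\|w\|^2+E\Big\{\sum_jw_j\phi_X(U_{mj})-\mu(X)\Big\}^2.\tag{4}$$

Since $R_m(0)\le1$, Assumption 2 implies that $R_m^*$ is attained at some $w$ with $\|w\|^2\le n$. Also, $R_m^*$ is nonincreasing in $m$. Indeed, averaging (1) over the subsamples of a larger sample gives another estimator of the form (1), and by Jensen's inequality it does not increase the risk.

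4.1. *The minimax price of the optimal coefficients.* Fix $0<\gamma<1$, $\Gamma\ge1$ and $d\ge4$. Apply Theorem R.1 with $\nu=[(1-\gamma)n/4]$, together with Theorem R.2. This gives

$$\inf_{\tilde\mu}\ \sup\ \{R(\tilde\mu)-\Gamma R^*_{[\gamma n]}\}\asymp\frac{(\log n)^{1/2}}{n^{1/2}\log\log n},$$

where the infimum is over all estimators based on $n$ observations and the supremum is over all distributions on $\mathbb R^d\times\mathbb R$ satisfying Assumptions 1 and 2. The implied constants do not depend on $d$.

4.2. *Asymptotic relative efficiency.* Let Assumptions 1 and 2 hold. Let $w_n$ be any weights, possibly chosen with knowledge of the distribution, such that $R_n(w_n)\,n^{1/2}(\log n)^{-11}\to\infty$. The estimator of Theorem R.3 then satisfies

$$\liminf_{n\to\infty}R_n(w_n)/R(\hat\mu_{n,\nu})\ge1.$$

Suppose, for example, that $\sigma^2(x)$ is bounded away from zero. By (4), the condition holds whenever $w_n$ sums to one and vanishes beyond a rank of order $n^\alpha$, $\alpha<1/2$. The number of neighbors suited to $s$ derivatives in $\mathbb R^d$ is of order $n^{2s/(2s+d)}$. Hence one estimator is asymptotically at least as good as every such weighting scheme, including its constant factor, simultaneously for all $s<d/2$.

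Theorem R.2 with $\gamma=1$ shows that efficiency cannot hold uniformly without some lower bound on the competing risk.

**5. Proofs of Theorems R.1 and D.1.** Let $\mathscr P_k$ be the space of polynomials of degree less than $k$, and let $p_0,p_1,\dots$ be the orthonormal Legendre polynomials on $[0,1]$. The densities

$$\beta_{jk}(u)=k\binom{k-1}{j-1}u^{j-1}(1-u)^{k-j},\qquad1\le j\le k,$$

of the uniform order statistics form a basis of $\mathscr P_k$. For $g\in\mathscr P_k$, define $w^k(g)\in\mathbb R^k$ by $g=\sum_jw^k_j(g)\beta_{jk}$. A single polynomial thus specifies weights for every sufficiently large sample size. Put $\partial g=\{u(1-u)g\}'$, and let $y_{-l}$ denote the vector $y$ with its $l$th coordinate deleted.

LEMMA 1. *Let $g=\sum_ja_jp_j\in\mathscr P_k$ and $y\in\mathbb R^{k+1}$. Then*

(i) $w^{k+1}(g)\cdot y=(k+1)^{-1}\sum_{l=1}^{k+1}w^k(g)\cdot y_{-l}$;

(ii) $w^{k+1}(\partial g)\cdot y=(k+1)^{-1}\sum_{l=1}^{k+1}(2l-k-2)\,w^k(g)\cdot y_{-l}$;

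(iii) *for $D\le k$, $w^k(\mathscr P_D)$ consists of the vectors that are polynomials of degree less than $D$ in the index;*

(iv) $\|w^k(g)\|^2=k^{-1}\sum_ja_j^2\lambda_{jk}$, *where* $\lambda_{jk}=\prod_{i=1}^j(k+i)/(k-i)$.

PROOF. Direct calculation gives

$$\beta_{jk}=\frac{(k+1-j)\beta_{j,k+1}+j\beta_{j+1,k+1}}{k+1},\qquad\partial\beta_{jk}=\frac{j(k+1-j)}{k+1}(\beta_{j,k+1}-\beta_{j+1,k+1}).$$

The $j$th coordinate of $y_{-l}$ is $y_j$ for $l>j$ and $y_{j+1}$ for $l\le j$. Also $\sum_{l\le j}(2l-k-2)=-j(k+1-j)$. This proves (i) and (ii) for $g=\beta_{jk}$, and hence for all $g$.

The factorial moments of the binomial law give

$$w_j^k(u^a)=\frac{(j-1)\cdots(j-a)}{k(k-1)\cdots(k-a)},$$

which proves (iii).

Part (iv) amounts to the spectrum of the Bernstein–Durrmeyer operator [Derriennic (1981)]. Let $Bw=\sum_jw_j\beta_{jk}$. Then $(B^*u^a)_j=j\cdots(j+a-1)/\{(k+1)\cdots(k+a)\}$. Comparing with the last display, we see that $BB^*$ is triangular in the monomial basis, with diagonal entries $k/\lambda_{ak}$. Being symmetric, it has the $p_a$ as eigenvectors. Finally, $\|w^k(g)\|^2=\langle g,(BB^*)^{-1}g\rangle$. □

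We have $\log\{(k+i)/(k-i)\}=2\operatorname{artanh}(i/k)$. Hence, for $j<k\le l$,

$$j(j+1)\Big(\frac1k-\frac1l\Big)\le\log\frac{\lambda_{jk}}{\lambda_{jl}}\le\frac43\,j(j+1)\Big(\frac1k-\frac1l\Big),\tag{5}$$

the upper bound being valid when $j\le k/2$.

We turn to Proposition 1. Normalize $A$ so that $I\le A\le N^6I$, and let $y$ be a random vector with $Eyy^T=A$. For $m\le k\le N$, let $y^{(k)}$ be a uniformly chosen subsequence of $y$ of length $k$. Define quadratic forms on $\mathscr P_m$ by

$$Q_k(g)=E\{w^k(g)\cdot y^{(k)}\}^2.$$

They satisfy

$$\|w^k(g)\|^2\le Q_k(g)\le N^6\|w^k(g)\|^2.\tag{6}$$

By Lemma 1(i), $w^N(g)=\bar P^Tw^m(g)$. The trace in (3) is therefore the sum of the eigenvalues of $Q_N$ relative to $Q_m$.

Obtain $y^{(k)}$ by deleting a uniformly chosen coordinate $l$ of $y^{(k+1)}$. By Lemma 1(i), $Q_k(g)-Q_{k+1}(g)$ is the expected conditional variance of $w^k(g)\cdot y^{(k)}$ given $y^{(k+1)}$. The variable $2l-k-2$ has mean zero and is at most $N$ in absolute value. Lemma 1(ii) and the Cauchy–Schwarz inequality give the basic estimate

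$$Q_k(g)-Q_{k+1}(g)\ge N^{-2}Q_{k+1}(\partial g),\qquad g\in\mathscr P_{m-1}.\tag{7}$$

Since $Q_k$ is nonincreasing in $k$, the trace is at most $m$, and we may assume that $N$ is large. Set

$$m_1=m+\lceil\nu/2\rceil,\qquad D=\lceil4N(\log N/\nu)^{1/2}\rceil.$$

Then $N^{1/2}\le D<m/2$. For $m_1\le k<N$, let $\theta_{k1}\le\dots\le\theta_{kD}$ be the eigenvalues of $Q_k-Q_{k+1}$ relative to $Q_{k+1}$ on $\mathscr P_D$.

LEMMA 2. *For $m_1\le k<N$, we have $\prod_{i=1}^D\theta_{ki}\ge(c\log N/\nu)^D$.*

PROOF. Let $\mathscr G$ denote Gram determinants with respect to $Q_{k+1}$. The leading coefficient of $p_j$ is $(2j+1)^{1/2}\binom{2j}{j}$, and the ratio of consecutive leading coefficients is at most 4. Also $\partial u^j=-(j+2)u^{j+1}+(j+1)u^j$. Thus $\partial p_j$ has degree $j+1$, and its coefficient on $p_{j+1}$ is at least $(j+2)/4$ in absolute value. Consequently,

$$Q_{k+1}(1)\,\mathscr G(\partial p_0,\dots,\partial p_{D-1})\ge\mathscr G(1,\partial p_0,\dots,\partial p_{D-1})\ge\Big(\frac D{4e}\Big)^{2D}\mathscr G(p_0,\dots,p_D).$$

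By (6) and Lemma 1(iv), $Q_{k+1}(1)\le N^6/(k+1)$, and the squared $Q_{k+1}$-distance from $p_D$ to $\mathscr P_D$ is at least $1/(k+1)$. Using (7), we obtain

$$\prod_i\theta_{ki}\ge N^{-2D}\,\frac{\mathscr G(\partial p_0,\dots,\partial p_{D-1})}{\mathscr G(p_0,\dots,p_{D-1})}\ge N^{-6}\Big(\frac D{4eN}\Big)^{2D}.$$

The lemma follows because $D^2/N^2\ge16\log N/\nu$ and $N^{-6/D}\ge c$. □

LEMMA 3. *There is a subspace $\mathscr V$ of $\mathscr P_D$, of codimension at most $CD/\log\log N$, on which $Q_N\le Q_{m_1}/\log N$.*

PROOF. Suppose that $Q_{m_1}\le(\log N)Q_N$ on a subspace $\mathscr W\subset\mathscr P_D$ of dimension $s$, where $1\le s\le D/2$. By (5), (6) and Lemma 1(iv), we have $Q_{m_1}\le Q_m\le N^CQ_N$ on all of $\mathscr P_D$. Telescoping the determinants on $\mathscr P_D$ and on $\mathscr W$ gives

$$\sum_{k=m_1}^{N-1}\sum_{i=1}^D\log(1+\theta_{ki})\le CD\log N,\qquad\sum_{k=m_1}^{N-1}\sum_{i=1}^s\log(1+\theta_{ki})\le s\log\log N.$$

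The second inequality uses interlacing: the $i$th smallest relative eigenvalue on $\mathscr W$ is at least $\theta_{ki}$.

There are at least $\nu/3$ values of $k$. For one of them, both inner sums are at most three times their averages over $k$. For this $k$,

$$\frac1{D-s}\sum_{i>s}\log(1+\theta_{ki})\le\frac{C\log N}\nu,\qquad\frac1s\sum_{i\le s}\log(1+\theta_{ki})\le\frac{C\log\log N}\nu.$$

Both bounds are less than 1 for large $N$. By convexity of $t\mapsto\log(1+e^t)$, the geometric mean of the $\theta_{ki}$ in each group is at most twice the corresponding bound. Hence

$$\prod_{i=1}^D\theta_{ki}\le\Big(\frac{C\log N}\nu\Big)^D\Big(\frac{\log\log N}{\log N}\Big)^s.$$

Comparison with Lemma 2 gives $s\le CD/\log\log N$.

For large $N$ this excludes $s=[D/2]$, and so also every larger dimension. Now diagonalize $Q_{m_1}$ relative to $Q_N$ on $\mathscr P_D$, and let $\mathscr V$ be spanned by the eigenvectors whose eigenvalues exceed $\log N$. □

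PROOF OF PROPOSITION 1. Write $g\in\mathscr P_m$ as $g_0+g_1$, where $g_0\in\mathscr P_D$ and $g_1$ is a combination of the $p_j$ with $j\ge D$. By (5), $\lambda_{jm}/\lambda_{jm_1}\ge N^8$ for $j\ge D$. Thus (6) and Lemma 1(iv) give

$$Q_N(g_1)\le Q_{m_1}(g_1)\le N^{-2}\|w^m(g_1)\|^2\le N^{-2}\|w^m(g)\|^2\le N^{-2}Q_m(g).\tag{8}$$

If $g_0\in\mathscr V$, the triangle inequality and (8) give

$$Q_N(g)^{1/2}\le\frac{Q_{m_1}(g)^{1/2}+Q_{m_1}(g_1)^{1/2}}{(\log N)^{1/2}}+Q_N(g_1)^{1/2}\le\frac{2Q_m(g)^{1/2}}{(\log N)^{1/2}}.$$

All the eigenvalues of $Q_N$ relative to $Q_m$ are at most 1. By the last display, at most $CD/\log\log N$ of them exceed $4/\log N$. By (8) with $g_0=0$, at most $D$ of them exceed $N^{-2}$. Their sum is therefore at most $CD/\log\log N+4D/\log N+1$. □

PROOF OF THEOREM R.1. Regard the test pair as $(X_{n+1},Z_{n+1})$, and let $i$ range over $N+1,\dots,n+1$. The matrix $A=A(X_{n+1})$ is symmetric in these $\nu+1$ observations, and its condition number is at most $1+(\nu+1)N^3\le N^6$. Put $b_i=\bar Pv(X_i)$. The vector $\hat w=\Sigma(A)^{-1}\sum_iZ_ib_i$ minimizes

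$$S(w)=\sum_iE_J\{Z_i-w\cdot P_Jv(X_i)\}^2+N^{-2}\|w\|^2.$$

Let $r_i=Z_i-\hat w\cdot b_i$ and $h_i=b_i^T\Sigma(A)^{-1}b_i$. Jensen's inequality gives $\Sigma(A)\ge\sum_ib_ib_i^T$, so that $0\le h_i\le1$. It also gives $\sum_ir_i^2\le S(\hat w)$. Proposition 1 gives $\sum_ih_i\le T$.

When the $i$th pair plays the role of the test pair, (2a) predicts $(1-h_i)(\hat w\cdot b_i-h_iZ_i)$. The error is

$$(1-h_i)r_i+\{1-(1-h_i)^2\}Z_i.$$

By the Cauchy–Schwarz inequality, its square is at most $r_i^2+\{1-(1-h_i)^2\}Z_i^2\le r_i^2+2h_i$. Exchangeability now gives, for every fixed $w$,

$$E\{Z-\hat\mu_{n,\nu}(X)\}^2\le\frac{ES(w)+2T}{\nu+1}=E\sigma^2(X)+R_m(w)+\frac{N^{-2}\|w\|^2+2T}{\nu+1}.$$

Subtract $E\sigma^2(X)$ and take the optimal $w$, for which $\|w\|^2\le n$. The theorem follows from $T/\nu\le C(n/\nu)^{3/2}\psi_n$. □

PROOF OF THEOREM D.1. Let $f^*$ be the Hardy–Littlewood maximal function of $f$. The probability content of the $j$th neighbor ball at $x$ is distributed as $U_{Nj}$ and is at most $f^*(x)V_{Nj}(x)$. Since $EU_{Nj}^{-2}=N(N-1)/\{(j-1)(j-2)\}$, the $L^2$ maximal inequality gives

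$$E\operatorname{tr}A_0\le N^2\int(f^*)^2\le C_dN^2\|f\|_\infty.$$

Condition on the first $N$ observations. Put $b=\int\bar Pv\,f$, $\hat b=\nu^{-1}\sum_{i>N}\bar Pv(X_i)$ and $\hat w=\Sigma(A)^{-1}\hat b$, and define

$$S(w)=E_J\int(w\cdot P_Jv-f)^2+N^{-5}(\operatorname{tr}A_0)\|w\|^2=w^T\Sigma(A)w-2w\cdot b+\int f^2.$$

By Jensen's inequality,

$$\int(\hat f_{n,\nu}-f)^2\le S(\hat w)=\min_wS(w)+(\hat b-b)^T\Sigma(A)^{-1}(\hat b-b).$$

The conditional covariance of $\hat b$ is at most $\nu^{-1}\|f\|_\infty\bar PA\bar P^T$, and $A$ has condition number at most $N^5+1$. By Proposition 1, the last term has expectation at most $\|f\|_\infty T/\nu$.

To bound the minimum, take $w_1=w_2=0$ and $w_k=c_k(k-1)/m$ for $k\ge3$. The first term of $S(w)$ then has expectation $E\int(\sum c_kf_{mk}-f)^2$, and the penalty has expectation at most $C_d\|f\|_\infty/n$. □

**6. Proof of Theorem R.2.** Throughout this section $n$ is large. Put $m=[\gamma n]$ and

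$$\begin{gathered}L=\log m,\quad\ell=m^{-1/2},\quad M=3L^{1/2},\quad\Lambda=L^4,\quad\eta=m^{-1/20},\\ K=[1/(100M\ell)],\quad q=[L/(100\log L)],\quad D=qK,\quad\tau^2=D/n.\end{gathered}$$

Then $c\gamma^{1/2}\psi_n\le\tau^2\le C\psi_n$. We shall place unknown values $\pm\tau$ at $D$ atoms. The rest of the distribution will be arranged so that any pattern of these values can be produced by suitable weights on distant neighbors. The weights use $K$ windows of ranks, with $q$ parameters in each.

Two auxiliary objects are needed. The first is a real sequence $\chi_t$, $t\in\mathbb Z_D$, such that

$$|\chi_t|\le L,\qquad(D^{-1/2}\chi_{t+i})_{t,i\in\mathbb Z_D}\ \text{is an orthogonal matrix}.\tag{9}$$

Take $\chi_t=D^{-1/2}\sum_{j\in\mathbb Z_D}\zeta_j\cos(2\pi jt/D)$, where the random signs $\zeta_j$ are independent apart from the constraint $\zeta_j=\zeta_{-j}$. The discrete Fourier transform of $\chi$ has constant modulus $D^{1/2}$, which gives orthogonality. By Hoeffding's inequality, the bound in (9) fails with probability at most $2De^{-L^2/4}<1$.

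The second is the family of polynomials $B_a=(2a+1)^{1/2}\binom{2a}{a}p_a$, $a\ge1$. On $[0,1]$ they satisfy $|B_a|\le(2a+1)\binom{2a}a\le6^a$. Rodrigues' formula and integration by parts give, for smooth $g$,

$$\int_0^1B_a(y)g(y)\,dy=\frac1{a!}\int_0^1g^{(a)}(y)\beta_{a+1,2a+1}(y)\,dy.\tag{10}$$

Define $\Phi$ on $\mathbb R/\mathbb Z$ by

$$\Phi(\vartheta)=\frac{q\eta}2\sum_{a=1}^q\chi_{i+aK}\Lambda^aB_a(y)\quad\text{if }D\vartheta=i+\tfrac14+10K\ell y,\ \ i\in\mathbb Z_D,\ \ 0<y\le1,$$

and $\Phi=0$ elsewhere. By (10), $\int\Phi=0$. Since $(6\Lambda)^q=m^{0.04+o(1)}$, we also have $|\Phi|\le1$.

Let $e(\vartheta)=(\cos2\pi\vartheta,\sin2\pi\vartheta)$ and $\kappa=q/10$. For $\varepsilon\in\{-1,1\}^D$, the response $Z$ takes the values $\pm1$, and the law of $X$ and the regression $\mu$ are specified in three parts.

(a) Each point $x_t=(e(t/D),0,0)$, $t\in\mathbb Z_D$, has mass $0.1/D$, and $\mu(x_t)=\tau\varepsilon_t$.

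(b) The two circles $(e(\vartheta),\pm10,0)$ carry the measures $0.2\{1\pm\Phi(\vartheta)\}d\vartheta$, and on them $\mu=\pm1/2$.

(c) The axis $(0,0,0,z)$ carries mass $1/2$, and on it $\mu=0$. Half of this mass is at $z=9$. The other half is at $z=(99+4\sin^2\pi r)^{1/2}$, with $r$ uniform on $[0,r_0]$ and $r_0=1/\{4(\kappa-0.8)\}$.

The law of $X$ does not depend on $\varepsilon$, and $\sigma^2=1-\mu^2\ge3/4$. Note that $1/q\le r_0\le1/2$. For $0\le s<K$, put

$$u_s=0.35+(s+\tfrac14)/(10K).$$

LEMMA 4. (i) *For $x$ in part* (b) *or* (c), *the profile $\phi_x$ equals $\mu(x)$ on $(0,0.2)$ and vanishes on $(0.3,0.5)$.*

(ii) *The profile $\phi_{x_t}$ vanishes on $(0.1,0.35)$. For $0\le s<K$ and $|y|\le2M$,*

$$\phi_{x_t}(u_s+\ell y)=\eta\sum_{a=1}^q\chi_{t+s+aK}\Lambda^aB_a(y)\,1(0<y\le1).$$

PROOF. Seen from a point of (b), its own circle comes first, with mass $0.2$. Part (a) follows at squared distances in $[100,104]$, then part (c) at squared distances in $[182,204]$, and then the other circle. Seen from a point of (c), all of (c) comes first. This proves (i).

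Seen from $x_t$, part (a) comes first, followed by the atom $z=9$. Every remaining point is at squared distance $100+4\sin^2\pi r$, where for part (b) we take $r$ to be the distance from $\vartheta$ to $t/D$ in $\mathbb R/\mathbb Z$. On $[0,r_0]$ the total density of $r$ is $0.8+1/(4r_0)=\kappa$. Therefore

$$\phi_{x_t}(0.35+\kappa r)=(2/q)\{\Phi(t/D+r)+\Phi(t/D-r)\},\qquad0<r\le r_0.$$

The argument $u_s+\ell y$ corresponds to $Dr=s+\frac14+10K\ell y$. Here $|10K\ell y|\le1/5$, so $0<r\le1/q$. The fractional part of $t-Dr$ is within $1/5$ of $3/4$, so $\Phi(t/D-r)=0$. The remaining term gives (ii). □

LEMMA 5. *For every $\varepsilon$ there is a $w\in\mathbb R^m$ with $R_m(w)\le C\tau^2/L^2$.*

PROOF. The map $(s,a)\mapsto s+aK$, for $0\le s<K$ and $1\le a\le q$, is a bijection onto $\mathbb Z_D$. By (9) there are numbers $\alpha_{sa}$ with

$$\sum_{s,a}\chi_{t+s+aK}\,\alpha_{sa}=\tau\varepsilon_t\quad\text{for all }t,\qquad\sum_{s,a}\alpha_{sa}^2=\tau^2.\tag{11}$$

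Give equal weights, with sum one, to the ranks $j$ with $0.14\le j/m\le0.16$. On the disjoint windows $j/m=u_s+\ell y$, $|y|\le M$, put

$$w_j=(m\ell\eta)^{-1}\sum_{b=1}^q\alpha_{sb}\Lambda^{-b}y^b.$$

All other weights are zero. Each window contains at most $3Mm\ell$ ranks, and $\sum_b(M/\Lambda)^{2b}\le1$. Hence

$$\|w\|^2\le C/m+3M\tau^2/(m\ell\eta^2)\le\tau^2/L^2.\tag{12}$$

Let $F_m$ be the empirical distribution function of $U_{m1},\dots,U_{mm}$, and define

$$\xi_s=\{F_m(u_s)-u_s\}/\ell,\qquad G_s(y)=\{F_m(u_s+\ell y)-F_m(u_s)\}/\ell.$$

Let $\Omega$ be the event that

$$\sup_u|F_m(u)-u|\le(M-1)\ell,\qquad\max_s\sup_{0\le y\le1}|G_s(y)-y|\le m^{-1/5}.$$

The first condition fails with probability $O(m^{-8})$, by the Dvoretzky–Kiefer–Wolfowitz inequality. For the second, $m\ell G_s(y)$ is binomial with mean $m^{1/2}y$. Bernstein's inequality on a grid of mesh at most $m^{-1/5}/2$, together with monotonicity, bounds the failure probability by $Cm\exp(-cm^{1/10})$. Since $\sum|w_j|\le m$, the complement of $\Omega$ contributes $O(m^{-6})$ to the last term of (4).

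Suppose that $\Omega$ holds. For $x$ in part (b) or (c), Lemma 4(i) gives $\sum_jw_j\phi_x(U_{mj})=\mu(x)$ exactly.

Now take $x=x_t$. The equal weights contribute zero. Every rank $j$ in window $s$ has $|U_{mj}-u_s|\le2M\ell$. Conversely, an observation at $u_s+\ell y$ with $0<y\le1$ has its rank $j$ in window $s$, and $(j/m-u_s)/\ell=\xi_s+G_s(y)$. Lemma 4(ii) therefore gives

$$\sum_jw_j\phi_{x_t}(U_{mj})=\sum_{s,a}\chi_{t+s+aK}\sum_b\Xi_s(a,b)\alpha_{sb},\tag{13}$$

where

$$\Xi_s(a,b)=\Lambda^{a-b}\int_{(0,1]}B_a(y)\{\xi_s+G_s(y)\}^b\,dG_s(y).$$

We claim that the $q\times q$ matrix $\Xi_s$ is close to the identity, whatever the value of the shift $\xi_s$. Replace $G_s(y)$ by $y$, first in the power and then in the integrator. The first error is bounded by the mean value theorem. The second is bounded by integration by parts, since $B_a(y)(\xi_s+y)^b$ has degree at most $2q$, is bounded by $(6M)^q$ on $[0,1]$, and so has total variation at most $4q(6M)^q$. The total change in $\Xi_s(a,b)$ is at most

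$$Cq(6M\Lambda)^qm^{-1/5}=m^{0.045-0.2+o(1)}\le m^{-1/10}.$$

After the replacement, (10) shows that the entry is 0 for $b<a$ and 1 for $b=a$. For $b>a$ its absolute value is at most $\binom ba(M/\Lambda)^{b-a}\le qM/\Lambda$. Hence the operator norm of $\Xi_s-I$ is at most

$$q(qM/\Lambda+m^{-1/10})\le1/L.$$

Write $\alpha_s=(\alpha_{s1},\dots,\alpha_{sq})^T$. By (9), (11) and (13),

$$\frac1D\sum_t\Big\{\sum_jw_j\phi_{x_t}(U_{mj})-\mu(x_t)\Big\}^2=\sum_s\|(\Xi_s-I)\alpha_s\|^2\le\tau^2/L^2.$$

Together with (4) and (12), this proves the lemma. □

Lemma 5 gives part (i) of the theorem. For part (ii) we use Assouad's argument. If two sign vectors differ in one coordinate, the Kullback–Leibler divergence between the laws of the corresponding samples is

$$\frac{0.1n}D\,\tau\log\frac{1+\tau}{1-\tau}\le\frac{0.3n\tau^2}D=0.3.$$

By Pinsker's inequality, their total variation distance is less than $1/2$. Since $\frac12\{(z-\tau)^2+(z+\tau)^2\}\ge\tau^2$ for all $z$, the average over $\varepsilon$ of $E\{\tilde\mu(x_t)-\tau\varepsilon_t\}^2$ is at least $\tau^2/2$ for each $t$. The points $x_t$ have total mass $0.1$, so the average risk of $\tilde\mu$ is at least $\tau^2/20$. □

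**7. Proof of Theorem R.3.** Now let $L=\log n$, with $n$ large. In view of Theorem R.1, it suffices to show that

$$R_m^*\le(1+CL^{-1/2})R_n^*+C/n\qquad\text{for }n(1-3L^{-7})\le m\le n.\tag{14}$$

Let $w$ attain $R_n^*$. Then $\|w\|^2\le n$, and so $\sum|w_j|\le n$. We first smooth $w$ by inserting a few zero weights at random places. We then show that the smoothed weights are nearly polynomial, and that polynomial weights can be transferred to a smaller sample.

Put $r=\lceil5L\rceil$. Let $b$ range over the powers of two in $[L^6,n/8]$, and put $h_b=[b^{1/2}/L^3]$. Let $H_b$ be a sum of $2r$ independent variables uniform on $\{0,\dots,h_b\}$, independently for different $b$. Assign $H_b$ insertions to the block of ranks $[b,2b]$, and $2rh_b-H_b$ insertions to the mirror block $[n+1-2b,\,n+1-b]$. The total

$$n'=n+2r\sum_bh_b\le n+n^{1/2}$$

is not random.

Define a random increasing map $\pi:\{1,\dots,n\}\to\{1,\dots,n'\}$, independent of the data, as follows. It starts at $\pi(1)=1$ and has unit increments outside the blocks. If the block $[j,j+b]$ receives $H$ insertions, then $\pi(j+b)=\pi(j)+b+H$, and the $b-1$ intermediate values form a uniformly chosen subset of the $b+H-1$ available ones. Given the $H_b$, these subsets are chosen independently. Put

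$$K_j(i)=P(\pi(j)=i),\qquad\bar w=\sum_jw_jK_j\in\mathbb R^{n'}.$$

LEMMA 6. $R_{n'}(\bar w)\le\exp(CL^{-1/2})R_n^*+n^{-2}$.

PROOF. By Jensen's inequality,

$$R_{n'}(\bar w)\le E\Big\{\sum_jw_jZ_{n',\pi(j)}(X)-\mu(X)\Big\}^2.$$

Fix $X$ and the $H_b$, and compare the law of $(U_{n',\pi(j)})_{j\le n}$ with that of $(U_{nj})_{j\le n}$. For a block $B$, write $b_B$ for its length, $H_B$ for its number of insertions and $T_B$ for the distance between the order statistics at its two ends.

Under both laws, given the order statistics at the ends of all the blocks, the other points are ordered uniform samples in the intervals so formed. The lengths of these intervals have Dirichlet laws, and the insertions raise the parameter of $T_B$ from $b_B$ to $b_B+H_B$. The likelihood ratio is therefore

$$\frac{(n+1)(n+2)\cdots n'}{\prod_Bb_B(b_B+1)\cdots(b_B+H_B-1)}\prod_BT_B^{H_B}\le\prod_B(n'T_B/b_B)^{H_B}.$$

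Under the first law, $T_B$ is distributed as $U_{n',b_B+H_B}$, and $H_B\le b_B^{1/2}$. The Chernoff bound for the lower binomial tail gives

$$P\{n'T_B>b_B+10(b_BL)^{1/2}\}\le n^{-20}.$$

There are at most $CL$ blocks. Outside an event of probability at most $n^{-19}$ under the first law, the likelihood ratio is thus at most

$$\exp\Big\{20r\sum_bh_b(L/b)^{1/2}\Big\}\le\exp(CL^{-1/2}).$$

The conditional law of the responses, given their uniform variables, is the same in the two experiments. The squared error never exceeds $(n+1)^2$, and the lemma follows. □

LEMMA 7. *There are $D\le Cn^{1/2}L^3$ and $g\in\mathscr P_D$ such that $\|w^{n'}(g)-\bar w\|\le n^{-4}$.*

PROOF. Extend vectors in $\mathbb R^{n'}$ by zero to $\mathbb Z$. Put $\Delta F(i)=F(i+1)-F(i)$ and $\rho(i)=i(n'-i)$, and define

$$\mathscr LF(i)=\rho(i-1)\Delta F(i-1)-\rho(i)\Delta F(i).$$

Since $\rho(0)=\rho(n')=0$, this is a symmetric operator on $\mathbb R^{n'}$. It is triangular on the monomials $i^a$, with diagonal entries $a(a+1)$. Hence the distance of any $F$ from the polynomials of degree less than $D$ is at most $D^{-2r}\|\mathscr L^rF\|$.

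We bound $\mathscr L^rK_j$. The law of $\pi$ is invariant under reversal of the ranks, so we may assume that $j\le(n+1)/2$. Put $\bar j=\max(j,L^6)$ and $\omega=8L^3\bar j^{-1/2}\le8$. Then $K_j$ is supported in $[1,2\bar j]$, and

$$\|\Delta^aK_j\|_1\le\omega^a,\qquad0\le a\le2r.\tag{15}$$

For $j\le4L^6$, (15) is trivial because $\omega\ge2$. Otherwise take the largest of our values $b$ with $2b\le j$; it satisfies $b\ge j/16$. The variable $\pi(j)$ is the sum of $H_b$ and a variable independent of $H_b$. Thus $K_j$ has $2r$ convolution factors uniform on $h_b+1$ points. Applying $\Delta$ to one such factor gives $\ell^1$-norm $2/(h_b+1)\le\omega$, which proves (15).

For $|i|\le5\bar j$ we have $|\rho|\le Cn\bar j$, $|\Delta\rho|\le Cn$ and $\Delta^2\rho=-2$. If $F$ is supported in $[1,3\bar j]$ and $a+2\le2r$, Leibniz's rule gives

$$\|\Delta^a\mathscr LF\|_1=\|\Delta^{a+1}(\rho\,\Delta F)\|_1\le C\big\{n\bar j\,\|\Delta^{a+2}F\|_1+rn\,\|\Delta^{a+1}F\|_1+r^2\|\Delta^aF\|_1\big\}.$$

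Now $n\bar j\omega^2+rn\omega+r^2\le CnL^6$. Each application of $\mathscr L$ therefore multiplies the bounds in (15) by at most $C_0nL^6$, for an absolute constant $C_0$. It also lowers the admissible range of $a$ by two and enlarges the support by at most one point at each end. After $r$ applications,

$$\|\mathscr L^rK_j\|_1\le(C_0nL^6)^r.$$

Take $D=\lceil(eC_0n)^{1/2}L^3\rceil$. The distance of $\bar w$ from the polynomials of degree less than $D$ is then at most $e^{-r}\sum|w_j|\le n^{-4}$. Lemma 1(iii) completes the proof. □

It remains to prove (14). For the polynomial $g$ of Lemma 7 and $k\ge D$, write $\mathscr R(k)=R_k(w^k(g))$. Lemmas 6 and 7 give

$$\mathscr R(n')\le\bar R:=\exp(CL^{-1/2})R_n^*+1/n.$$

By Lemma 1(i), the estimator with weights $w^k(g)$ is, at each $x$, a U-statistic of order $D$ in the marked observations, with a kernel that does not depend on $k$. Hoeffding's (1948) decomposition of its variance gives

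$$\mathscr R(k)=\sum_{a=0}^Dd_a\binom ka^{-1},\qquad d_a\ge0,$$

where $d_0$ is the integrated squared bias and no $d_a$ depends on $k$. Each nonzero term is log-convex in $k$, and hence so is $\mathscr R$.

Put $k_0=\lceil n/2\rceil$. We have $\|w^{n'}(g)\|\le n+1$, so Lemma 1(iv) and (5) give $\|w^{k_0}(g)\|\le\exp(CL^6)$. Thus $\mathscr R(k_0)\le\exp(CL^6)$. For $m$ as in (14), the number $\theta=(n'-m)/(n'-k_0)$ is at most $CL^{-7}$. Since $\bar R\ge1/n$, log-convexity yields

$$R_m^*\le\mathscr R(m)\le\mathscr R(k_0)^\theta\bar R^{1-\theta}\le\bar R\{n\exp(CL^6)\}^\theta\le\bar R\exp(C/L).$$

This proves (14). With $\nu=\lceil n/L^7\rceil$, the remainder in Theorem R.1 is at most $CL^{21/2}\psi_n\le Cn^{-1/2}L^{11}$, and Theorem R.3 follows. □

## REFERENCES

AZADKIA, M. (2019). Optimal choice of $k$ for $k$-nearest neighbor regression. arXiv:1909.05495.

BHATTACHARYA, P. K. and MACK, Y. P. (1987). Weak convergence of k-NN density and regression estimators with varying k and applications. *Ann. Statist.* **15** 976–994.

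BIAU, G., CÉROU, F. and GUYADER, A. (2010). On the rate of convergence of the bagged nearest neighbor estimate. *J. Mach. Learn. Res.* **11** 687–712.

BISHOP, C. M. (1995). Training with noise is equivalent to Tikhonov regularization. *Neural Comput.* **7** 108–116.

DEMIRKAYA, E., FAN, Y., GAO, L., LV, J., VOSSLER, P. and WANG, J. (2024). Optimal nonparametric inference with two-scale distributional nearest neighbors. *J. Amer. Statist. Assoc.* **119** 297–307.

DERRIENNIC, M. M. (1981). Sur l'approximation de fonctions intégrables sur [0, 1] par des polynômes de Bernstein modifiés. *J. Approx. Theory* **31** 325–343.

DEVROYE, L., GYÖRFI, L. and LUGOSI, G. (1996). *A Probabilistic Theory of Pattern Recognition.* Springer, New York.

FORSTER, J. and WARMUTH, M. K. (2002). Relative expected instantaneous loss bounds. *J. Comput. System Sci.* **64** 76–102.

GYÖRFI, L., KOHLER, M., KRZYŻAK, A. and WALK, H. (2002). *A Distribution-Free Theory of Nonparametric Regression.* Springer, New York.

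HALL, P. and SAMWORTH, R. J. (2005). Properties of bagged nearest neighbour classifiers. *J. Roy. Statist. Soc. Ser. B* **67** 363–379.

HOEFFDING, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* **19** 293–325.

LI, K.-C. (1987). Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: Discrete index set. *Ann. Statist.* **15** 958–975.

MOURTADA, J., VAŠKEVIČIUS, T. and ZHIVOTOVSKIY, N. (2021). Distribution-free robust linear regression. arXiv:2102.12919.

NEMIROVSKI, A. (2000). Topics in non-parametric statistics. *Lecture Notes in Math.* **1738** 85–277. Springer, Berlin.

OKUNO, A. and SHIMODAIRA, H. (2020). Extrapolation towards imaginary 0-nearest neighbour and its improved convergence rate. *Adv. Neural Inf. Process. Syst.* **33**.

RIGOLLET, P. and TSYBAKOV, A. B. (2007). Linear and convex aggregation of density estimators. *Math. Methods Statist.* **16** 260–280.

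SAMWORTH, R. J. (2012). Optimal weighted nearest neighbour classifiers. *Ann. Statist.* **40** 2733–2763.

STONE, C. J. (1977). Consistent nonparametric regression. *Ann. Statist.* **5** 595–620.

TSYBAKOV, A. B. (2003). Optimal rates of aggregation. In *Learning Theory and Kernel Machines* 303–313. Springer, Berlin.

VINAYAK, R. K., KONG, W., VALIANT, G. and KAKADE, S. (2019). Maximum likelihood estimation for learning populations of parameters. *Proc. 36th Internat. Conf. Machine Learning* 6448–6457.
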